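\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Metric Tracking from Time-Adjacent Comparisons:
The Price of Nearly Equal Class Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric can be trained on a stream by comparing each item with its predecessor, and then used on items that are far apart in time. Regret bounds for metric tracking cover only the labeled pairs. We determine when they extend to the unlabeled ones. In our model the items are independent and belong to $k\ge3$ classes with fixed positive frequencies $\pi_a$, while the feature distribution of each class changes arbitrarily. The answer depends on
$\Gamma=\sum_a\prod_{a'\ne a}(\pi_a-\pi_{a'})^{-2}$.
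If the frequencies are distinct, a learner given $k$ and a bound on $\Gamma$ attains strongly adaptive dynamic regret, in expectation, on pairs at any time lag. We prove a matching lower bound. For $T$ items and comparator path length $P$, the minimax regret at lag $m$ is $\Theta(\Gamma\sqrt{T(1+P)})$ whenever $C\ln\Gamma\le m\le T/2$ and $T\ge(1+P)\Gamma^4\ln\Gamma$. The constants depend only on $k$ and a lower bound on the frequencies. If two frequencies are equal, every learner has linear worst-case regret, both at lags between $C\ln T$ and $T/2$ and over all pairs. The lower bounds hold for Mahalanobis metrics in the plane with the hinge loss.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} learned metric is useful because it applies to pairs that nobody has labeled. Nearest neighbor classification and clustering both rely on distances between many items, of which only a few were compared during training. If the training pairs are a random sample of all pairs, standard generalization bounds close this gap. In a changing stream, the available comparisons may be far from a random sample.

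Greenewald, Kelley, Oselio and Hero \cite{gkoh} give a concrete instance. They track a Mahalanobis metric with an ensemble of online learners, RICE-OCELAD, and study its dynamic regret on every interval of the sequence of labeled pairs. In their Twitter experiment, each tweet is compared with the next one, and the label records whether the two carry the same one of four hashtags. The metric is then assessed by nearest neighbor error over a whole week. Almost none of the pairs in that assessment are labeled, so the regret analysis does not apply to them.

This paper asks how far such guarantees can be extended to the unlabeled pairs. With two classes, adjacent comparisons determine all the others. With three they do not: the class sequences $1,2,1$ and $1,2,3$ produce the same comparisons. The features need not help, since they may have changed in the meantime. We study the question in a model that combines the Twitter labeling rule of \cite{gkoh} with two properties of its synthetic data, namely fixed class frequencies and drifting features.

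Learning turns out to be possible at every time lag, provided that no two classes are equally frequent. An item of a frequent class tends to begin a long run of ``similar'' labels. The run length is thus a noisy signature of the class, and feature drift does not affect it. We use these signatures to estimate the label of any pair. The estimate has magnitude $O(k\Gamma)$, where
\begin{equation}\label{eq:gamma}
\Gamma=\sum_{a=1}^k\omega_a^2,\qquad
\omega_a=\prod_{a'\ne a}\frac1{\pi_a-\pi_{a'}},
\end{equation}
and $\pi_1,\dots,\pi_k$ are the class frequencies.

Our main result is that the factor $\Gamma$ is necessary. At long lags and horizons, and up to constants depending on $k$ and the smallest frequency, no use of the features and the entire comparison history improves on these short runs in the worst case. When two frequencies coincide, the regret at long lags is linear. Together the results give a dichotomy for $k\ge3$: the average regret over all pairs can be driven to zero if and only if the frequencies are distinct.

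\subsection{Related Work}

Our loss is that of \cite{gkoh}, which follows \cite{ks}. Dynamic regret originates with \cite{zink} and strongly adaptive regret with \cite{dgs}. Near-optimal dynamic regret on every interval was obtained in \cite{zly,cut}. Recent refinements treat gradient variation \cite{xie}, heavy-tailed gradients \cite{agg} and movement costs \cite{jac}. All of these methods receive a gradient, or an unbiased estimate of one, for the loss on which they are scored. We use such a method as a subroutine. Our question is whether the required feedback can be obtained, and at what cost.

Online pairwise learning is the closest setting. The methods of \cite{wang,kar} compare the current item with a buffer of earlier ones, and the all-pairs regret bounds of \cite{kar} use the labels of those distant pairs. Yang et al.\ \cite{yang} show that pairing each item with its predecessor suffices when the stream is i.i.d. In that case adjacent and distant pairs have the same distribution. We allow the feature distributions to change arbitrarily, and we are not aware of earlier upper or lower bounds for adjacent supervision in this case. Lower bounds for metric learning from independently sampled comparisons appear in \cite{verma,jain}. Community recovery from local comparisons, without drifting features, is studied in \cite{chen}.

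Several of our tools come from other problems. Correcting a loss by an unbiased label estimate is standard for noisy labels \cite{nat}. Bao, Niu and Sugiyama \cite{bao} use unequal class priors to build an unbiased risk estimate from similar pairs and unlabeled data, for two classes and i.i.d.\ sampling. Hankel matrices, interpolation and moment matching are basic tools for finite mixtures \cite{lindsay,wu}. We also use graph coloring to separate dependent terms \cite{janson} and the splitting construction for Markov chains \cite{numm}. The main technical step is Lemma~\ref{lem:post}, which bounds what all adjacent comparisons reveal about one item, uniformly as the frequencies merge.

Section~\ref{sec:model} defines the problem. Section~\ref{sec:runs} constructs the label estimate, and Section~\ref{sec:alg} turns it into a tracking algorithm. Section~\ref{sec:bounds} states the upper and lower bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

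\section{Metric Learning from Adjacent Comparisons}\label{sec:model}

The stream consists of independent items $(\mathbf x_t,c_t)$, $t\in\mathbb Z$. The class $c_t\in\{1,\dots,k\}$ equals $a$ with probability $\pi_a>0$. Given $c_t=a$, the feature vector $\mathbf x_t$ has distribution $Q_{t,a}$. We call the family $\{Q_{t,a}\}$ the \emph{environment}. It is fixed in advance and unknown, and its dependence on $t$ is unrestricted.

Write $y_{st}=+1$ if $c_s=c_t$ and $y_{st}=-1$ otherwise. When item $t$ arrives, the learner sees $\mathbf x_t$ and $y_{t-1,t}$. It sees no other labels.

The learner is scored on a known, deterministic \emph{test list} of pairs $(s_i,t_i)$, $i=1,\dots,N$, with $1\le s_i<t_i\le T$ and $t_i$ nondecreasing. The list has \emph{degree} $b$ if each item occurs in at most $b$ pairs. Two lists are of particular interest:
\begin{itemize}
\item \emph{lag $m$}: the pairs $(t-m,t)$, with $N=T-m$ and $b=2$;
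\item \emph{all pairs}: every $s<t$, with $N=\binom T2$ and $b=T-1$.
\end{itemize}
For each test pair the learner chooses $\hat\theta_i=(\hat{\mathbf M}_i,\hat\mu_i)\in\Theta$ before item $t_i$ arrives. As in \cite{gkoh}, the metric may change from one pair to the next. The loss is $f_i(\hat\theta_i)$, where
\[
f_i(\theta)=\ell(\theta;\mathbf x_{s_i},\mathbf x_{t_i},y_{s_it_i}).
\]
The main example is the hinge loss
\begin{equation}\label{eq:hinge}
\ell(\theta;\mathbf x,\mathbf x',y)
=\big[1-y\big(\mu-(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')\big)\big]_+ ,
\end{equation}
with $\mathbf M\succeq0$. For the upper bounds, $\Theta$ can be any closed convex set of Euclidean diameter at most $D$, and $\ell$ any loss that is convex and $G$-Lipschitz on $\Theta$ for both labels and all features that occur. A convex regularizer can be included in $\ell$.

For a deterministic comparator sequence $\mathbf w=\{\theta_i\}$ and an interval $I$ of the test list, define
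\begin{align*}
R_{\mathbf w}(I)&=\E\sum_{i\in I}\big(f_i(\hat\theta_i)-f_i(\theta_i)\big),\\
\gamma_{\mathbf w}(I)&=\frac1D\sum_{i,\,i+1\in I}\|\theta_{i+1}-\theta_i\|.
\end{align*}
The comparator may depend on the environment. We omit $I$ when it is the whole list.

If $k=2$, then $y_{st}=\prod_{s<j\le t}y_{j-1,j}$ and all labels are known. From now on, $k\ge3$.

All lower bounds concern one \emph{planar problem}. It uses the loss \eqref{eq:hinge} with $\mu=1$, the metrics
\begin{equation}\label{eq:planar}
\mathbf M(z)=\frac12\begin{pmatrix}1&z\\ z&1\end{pmatrix},\qquad -1\le z\le1,
\end{equation}
and the five feature vectors $\mathbf 0$, $\pm\mathbf e_1/\sqrt2$, $\pm\mathbf e_2/\sqrt2$. Here $D=\sqrt2$ and $G=1/\sqrt2$, so $DG=1$.

\section{Estimating Labels from Runs}\label{sec:runs}

Suppose that the frequencies are distinct. For a pair $s<t$, record the run leading up to $s$ and the run starting at $t$:
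\begin{align*}
\mathbf q_s^-&=\big(\ind[c_{s-j}=\dots=c_s]\big)_{j=0}^{k-1},\\
\mathbf q_t^+&=\big(\ind[c_t=\dots=c_{t+j}]\big)_{j=0}^{k-1}.
\end{align*}
Both vectors can be computed from adjacent comparisons. Given items $s$ and $t$, they are independent, with means $\mathbf v_{c_s}$ and $\mathbf v_{c_t}$, where
\[
\mathbf v_a=(1,\pi_a,\dots,\pi_a^{k-1})^T .
\]
Let $\mathbf H=\sum_a\mathbf v_a\mathbf v_a^T$.

\begin{lemma}\label{lem:hankel}
We have $\mathbf v_a^T\mathbf H^{-1}\mathbf v_{a'}=\ind[a=a']$ and $\|\mathbf H^{-1}\|\le e^2\Gamma$.
\end{lemma}

Thus $(\mathbf q_s^-)^T\mathbf H^{-1}\mathbf q_t^+$ is an unbiased estimate of $\ind[c_s=c_t]$, conditionally on both items. It uses nothing that happens between times $s$ and $t$, so its quality does not depend on the lag.

The matrix $\mathbf H$ can itself be estimated from comparisons. Indexing from zero, we have $H_{00}=k$. Every other entry $H_{jj'}=\sum_a\pi_a^{j+j'}$ is the probability that $j+j'$ consecutive items share a class. The learner therefore does not need to know the frequencies.

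\section{Interleaved Learners}\label{sec:alg}

A label estimate can lose its unbiasedness if the current metric was trained on the same runs. We avoid this by dividing the test pairs among several learners.

Let $r=2k$. The \emph{footprint} of a pair is the set of items within distance $r$ of either endpoint. A footprint meets at most $(8r+2)b$ footprints, including itself. Greedy coloring therefore splits the list into
\begin{equation}\label{eq:colors}
\chi\le(8r+2)b\le18kb
\end{equation}
colors, so that footprints of the same color are disjoint.

Each color has its own deterministic base learner for linear losses. We assume that, for gradients of norm at most one, this learner has regret at most $D\phi(n,\gamma)$ on every interval of at most $n$ of its rounds, against every comparator of path length at most $D\gamma$ on that interval. Here $\phi$ is nondecreasing in both arguments. We use two known choices:
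\begin{itemize}
\item Projected gradient descent with step $\eta D$ \cite{zink} has
$\phi(n,\gamma)=(1+2\gamma)/(2\eta)+\eta n/2$.
\item The AOA algorithm \cite{zly}, run for at most $N$ rounds on linear losses rescaled to $[0,1]$, has
$\phi(n,\gamma)=O\big(\sqrt{n(\ln(2N)+\gamma)}\big)$.
\end{itemize}

Algorithm~\ref{alg:main} describes one color. Its update for $(s,t)$ is complete by time $t+r$. The next pair $(s',t')$ of that color has $t'>t+2r$, so the update is ready in time.

\begin{algorithm}[htb]
\caption{Tracking from Adjacent Comparisons (one color)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $k$ and $\bar\Gamma\ge\Gamma$. Set $B=e^2\bar\Gamma$ and $A=kB$.
\FOR{each pair $(s,t)$ of this color, in order}
\STATE Output the current point $\hat\theta$ of the base learner.
\STATE Set $\tilde H_{00}=k$. For $j+j'\ge1$, let $\tilde H_{jj'}$ be the fraction of earlier pairs $(s',t')$ of this color with $c_{t'}=\dots=c_{t'+j+j'-1}$. For the first pair, use $\tilde{\mathbf H}=\mathbf I$.
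\STATE Form $\hat{\mathbf H}$ by raising all eigenvalues of $\tilde{\mathbf H}$ below $1/B$ to $1/B$.
\STATE At time $t+r$, set $\hat Y=(\mathbf q_s^-)^T\hat{\mathbf H}^{-1}\mathbf q_t^+$.
\STATE Let $\mathbf g^\pm$ be subgradients of $\ell(\cdot;\mathbf x_s,\mathbf x_t,\pm1)$ at $\hat\theta$, of norm at most $G$. Set $\hat{\mathbf g}=\hat Y\mathbf g^++(1-\hat Y)\mathbf g^-$.
\STATE Send $\hat{\mathbf g}/((2A+1)G)$ to the base learner.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Dynamic Regret on Unlabeled Pairs}\label{sec:bounds}

We begin with the guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}[Strongly Adaptive Dynamic Regret]\label{thm:upper}
Suppose that the frequencies are distinct and $\bar\Gamma\ge\Gamma$. There is an absolute constant $C_0$ such that the following hold for every environment and every test list of degree $b$.

(a) With AOA as the base learner, every interval $I$ and comparator $\mathbf w$ satisfy
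\[
R_{\mathbf w}(I)\le C_0k^{3/2}DG\,\bar\Gamma\sqrt{b|I|\big(\ln(2N)+\gamma_{\mathbf w}(I)\big)}.
\]

(b) With gradient descent tuned to a given $P\ge0$, every comparator with $\gamma_{\mathbf w}\le P$ satisfies
\[
R_{\mathbf w}\le C_0k^{3/2}DG\,\bar\Gamma\sqrt{bN(1+P)}.
\]
\end{theorem}

Neither bound depends on the lag or on how fast the features drift. For a fixed lag and fixed $k$, they are the usual bounds for labeled pairs multiplied by $\bar\Gamma$.

The next result shows that this factor cannot be reduced. In the remaining statements, $p>0$ is a lower bound on all the frequencies, and $C$ denotes a constant that depends only on $k$ and $p$. The lower bounds allow the learner to randomize and to know $\pi$.

\begin{theorem}[Lower Bound for Distinct Frequencies]\label{thm:lower}
Suppose that the frequencies are distinct, $P\ge0$ is an integer, and $C\ln\Gamma\le m\le T/2$. For every learner on the planar problem at lag $m$, there are an environment and a comparator with $\gamma_{\mathbf w}\le P$ such that
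\begin{equation}\label{eq:low1}
R_{\mathbf w}\ge\frac1{C\ln\Gamma}\min\Big\{T,\ \Gamma\sqrt{T(1+P)}\Big\}.
\end{equation}
If also $T\ge(1+P)\Gamma^4\ln\Gamma$, they can be chosen so that
\begin{equation}\label{eq:low2}
R_{\mathbf w}\ge\frac1C\,\Gamma\sqrt{T(1+P)}.
\end{equation}
\end{theorem}

Taking $\bar\Gamma=\Gamma$ in Theorem~\ref{thm:upper}(b), and using the trivial bound $R_{\mathbf w}\le DGN$, we obtain the minimax rate.

\begin{corollary}[Price of Adjacent Supervision]
Under the assumptions of \eqref{eq:low2}, the minimax dynamic regret of the planar problem is $\Theta(\Gamma\sqrt{T(1+P)})$, with constants depending only on $k$ and $p$. Under those of \eqref{eq:low1}, it is within a factor $C\ln\Gamma$ of $\min\{T,\Gamma\sqrt{T(1+P)}\}$.
\end{corollary}

The reason for the lower bound is that comparisons reveal the class of an item mainly through smooth functions of its frequency. The weights $\omega_a$ in \eqref{eq:gamma} define a divided difference of order $k-1$. They grow without bound as frequencies merge, but the divided difference of a smooth function stays bounded. A feature signal along these weights can therefore matter greatly for the loss and still be almost invisible. Each endpoint of a test pair contributes a factor $\sqrt\Gamma$.

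At an exact tie, the signal can be hidden completely.

\begin{theorem}[Equal Frequencies]\label{thm:tie}
Suppose that two frequencies are equal.

(a) If $C\ln T\le m\le T/2$, every learner on the planar problem at lag $m$ has regret at least $T/C$ against a constant comparator in some environment.

(b) If $T\ge C$, every learner on the planar problem with all pairs has regret at least $T^2/C$ against a constant comparator in some environment. On $[1,T]$, this environment has only two change points.

(c) For every $m$, a learner that knows $\pi$ can guarantee regret at most $C^mDG\sqrt T$ at lag $m$ against constant comparators.
\end{theorem}

Parts (a) and (c) show that, with a tie, the lag at which learning fails has order $\ln T$. Combining part (b) with Theorem~\ref{thm:upper}(b) gives the dichotomy.

\begin{corollary}[All Pairs]
Fix $k\ge3$ and $\pi$. On the planar problem with all pairs, the minimax static regret per pair is $O(T^{-1/2})$ if the frequencies are distinct. Otherwise it stays bounded away from zero as $T\to\infty$.
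\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Dependence on the Frequencies}

The synthetic data of \cite{gkoh} have frequencies $(0.5,0.3,0.2)$. Here $\Gamma=35000/9$, and Theorem~\ref{thm:upper} gives vanishing average static regret over all pairs under any feature drift. For the frequencies $(0.4,0.3,0.3)$, no algorithm has this property.

Several nearly equal frequencies compound the difficulty. For $\pi=(1/3+\delta,\,1/3,\,1/3-\delta)$ with $0<\delta\le1/6$, we have $\Gamma=\frac32\delta^{-4}$. At long lags and horizons, the minimax static regret is then of order $\delta^{-4}\sqrt T$. More generally, if $j$ frequencies are spaced $\delta$ apart and all other gaps are bounded below, then $\Gamma$ has order $\delta^{-2(j-1)}$.

\subsection{Training Only on the Labeled Pairs}

Distinct frequencies help only if the learner makes use of distant pairs. Consider the lag-$m$ construction of Appendix~\ref{app:lower} with $L=1$, $\epsilon=1$, one group of twins, and $3\le m\le T/2$. Adjacent items never lie on different coordinate axes, so every labeled loss is constant on the set \eqref{eq:planar}. The nuclear norm is constant there too.

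Euclidean mirror descent on the labeled pairs therefore never moves. Neither does an ensemble such as RICE-OCELAD, when restricted to \eqref{eq:planar} and built from these learners with a common starting point. Its regret on the labeled pairs is zero. For a suitable environment, its regret at lag $m$ is at least $p^2T/30$, whatever the frequencies are. This follows from the proof of Lemma~\ref{lem:test}, since a fixed metric has zero gain on average over the hidden sign.

\section{Conclusion}\label{sec:conc}

For independent items with fixed class frequencies, tracking guarantees can be extended from adjacent pairs to distant ones under arbitrary feature drift. With three or more classes, this requires the frequencies to be distinct. At long lags and horizons the cost is the factor $\Gamma$, up to constants depending on the number of classes and the smallest frequency.

Several questions remain. We have not determined the best dependence on $\Gamma$ for the all-pairs list, where averaging over partners may help. Our all-pairs learner may also use different metrics for pairs that share their later item. Further directions are drifting class frequencies, dependent arrivals, and comparisons with several recent items.

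\appendices

\section{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
Let $\mathbf V$ be the Vandermonde matrix with rows $\mathbf v_a^T$. It is invertible and $\mathbf H=\mathbf V^T\mathbf V$, so $\mathbf V\mathbf H^{-1}\mathbf V^T=\mathbf I$.

Column $a$ of $\mathbf V^{-1}$ lists the coefficients of the Lagrange polynomial $\omega_a\prod_{a'\ne a}(x-\pi_{a'})$. Their absolute values sum to at most $|\omega_a|\prod_{a'}(1+\pi_{a'})\le e|\omega_a|$. Hence $\|\mathbf H^{-1}\|\le\|\mathbf V^{-1}\|_F^2\le e^2\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a color and consider its $j$th pair $(s,t)$. Since $\|\hat{\mathbf H}^{-1}\|\le B$, we have $|\hat Y|\le A$. The vector sent to the base learner therefore has norm at most one.

The quantities $\hat\theta$ and $\hat{\mathbf H}$ depend only on the earlier footprints of this color. They are independent of the current footprint. Conditionally on the earlier footprints and on items $s$ and $t$, the mean of $\hat Y$ is thus $\mathbf v_{c_s}^T\hat{\mathbf H}^{-1}\mathbf v_{c_t}$. Define
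\[
\delta_j=\max_{a,a'}\big|\mathbf v_a^T\hat{\mathbf H}^{-1}\mathbf v_{a'}-\ind[a=a']\big|.
\]
The conditional mean of $\hat{\mathbf g}$ is within $2G\delta_j$ of the subgradient for the true label. By convexity, the expected regret on this pair against a fixed $\theta$ is at most
\begin{equation}\label{eq:onestep}
\E\langle\hat{\mathbf g},\hat\theta-\theta\rangle+2DG\,\E\delta_j .
\end{equation}

We next bound $\delta_j$. For $j\ge2$, each entry of $\tilde{\mathbf H}$ other than $\tilde H_{00}$ is an unbiased average of $j-1$ independent indicators. The matrix $\hat{\mathbf H}$ is the Frobenius projection of $\tilde{\mathbf H}$ onto $\{\mathbf S:\mathbf S\succeq\mathbf I/B\}$, and this set contains $\mathbf H$ by Lemma~\ref{lem:hankel}. So $\boldsymbol\Delta=\hat{\mathbf H}-\mathbf H$ satisfies
\[
\E\|\boldsymbol\Delta\|_F^2\le\frac{k^2}{4(j-1)}\le\frac{k^2}j .
\]
Lemma~\ref{lem:hankel} also gives
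$\|\mathbf H^{-1}\mathbf v_a\|^2\le B\,\mathbf v_a^T\mathbf H^{-1}\mathbf v_a=B$.
From the identity
\[
\hat{\mathbf H}^{-1}-\mathbf H^{-1}
=\mathbf H^{-1}\big(\boldsymbol\Delta\hat{\mathbf H}^{-1}\boldsymbol\Delta-\boldsymbol\Delta\big)\mathbf H^{-1}
\]
we obtain $\delta_j\le B\|\boldsymbol\Delta\|+B^2\|\boldsymbol\Delta\|^2$. Consequently
\[
\E\delta_j\le\frac A{\sqrt j}+\frac{A^2}j\le\frac{2A}{\sqrt j}
\qquad\text{for }j>A^2 .
\]

Suppose that $n$ pairs of this color lie in $I$. Those with $j\le A^2$ cost at most $DG\min\{n,A^2\}\le DGA\sqrt n$. The others form an interval of the base learner's rounds. Passing to this subsequence does not increase the comparator's path length. The sum of $j^{-1/2}$ over any $n$ distinct indices is at most $2\sqrt n$. Summing \eqref{eq:onestep}, the color contributes at most
\begin{equation}\label{eq:percolor}
DG\big[(2A+1)\,\phi(n,\gamma_{\mathbf w}(I))+9A\sqrt n\big].
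\end{equation}

Over all colors, the numbers $n$ sum to $|I|$, so their square roots sum to at most $\sqrt{\chi|I|}$. Part (a) follows from \eqref{eq:colors} and $A=e^2k\bar\Gamma$. For part (b), take $\eta=\sqrt{\chi(1+2P)/N}$. The values of $\phi$ then sum to at most $\sqrt{\chi N(1+2P)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tie}(c)]
The polynomial
\[
S(x)=\frac1x\Big(1-\prod_{a=1}^k(1-x/\pi_a)\Big)
\]
has degree $k-1$ and satisfies $S(\pi_a)=1/\pi_a$, even when frequencies repeat. Write $S(x)^{m-1}=\sum_js_jx^j$. Then $\sum_j|s_j|\le A:=(1+1/p)^{km}$. For the pair $(t-m,t)$, use
\[
\hat Y=\sum_js_j\,\ind[c_{t-m}=c_{t-m+1}=\dots=c_{t+j}].
\]
Given the two endpoints, its mean is zero if their classes differ. If both have class $a$, its mean is $\pi_a^{m-1}S(\pi_a)^{m-1}=1$.

Repeat the preceding proof with this estimate and footprint radius $r=km$. Now $\delta_j=0$ and $\chi\le20km$. Gradient descent gives regret at most $(2A+1)DG\sqrt{20kmT}$.
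\end{proof}

\section{What Adjacent Comparisons Reveal}

The first lemma shows that the singularities of the weights $\omega_a$ cancel after symmetrization. For $x=(x_1,\dots,x_k)$ with distinct coordinates, let $\omega_a(x)=\prod_{a'\ne a}(x_a-x_{a'})^{-1}$. For a permutation $\tau$, let $x_\tau=(x_{\tau(1)},\dots,x_{\tau(k)})$.

\begin{lemma}\label{lem:poly}
Let $F$ be a polynomial in $k$ variables with nonnegative coefficients and degree at most $n$, where $n\ge1$. If the coordinates of $x$ are distinct and at least $\alpha>0$, then
\[
\Big|\sum_\tau\omega_{\tau(1)}(x)F(x_\tau)\Big|
\le e\Big(\frac{k^3n}\alpha\Big)^{k-1}\sum_\tau F(x_\tau).
\]
\end{lemma}

\begin{proof}
The function $\Phi(x)=\sum_\tau\omega_{\tau(1)}(x)F(x_\tau)$ is symmetric. Its product with $\prod_{a<a'}(x_a-x_{a'})$ is an alternating polynomial, and is therefore divisible by that product. Hence $\Phi$ is a polynomial.

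Set $h=\alpha/(kn)$ and $x_a(\lambda)=x_a+ah\lambda$ for complex $\lambda$. If $|\lambda|\le1$, then $|x_a(\lambda)|\le(1+1/n)x_a$. Since the coefficients are nonnegative,
\[
|F(x_\tau(\lambda))|\le eF(x_\tau).
\]
For $a<a'$, write $x_a(\lambda)-x_{a'}(\lambda)=(a-a')h(\lambda-\lambda_{aa'})$. Because $\binom k2\cdot2k^{-2}<1$, some radius $\rho\in(0,1]$ is at distance at least $k^{-2}$ from every $|\lambda_{aa'}|$. On the circle $|\lambda|=\rho$, all the differences have modulus at least $h/k^2$. Thus $|\omega_a(x(\lambda))|\le(k^2/h)^{k-1}$ on this circle. Apply the maximum principle to the polynomial $\lambda\mapsto\Phi(x(\lambda))$.
\end{proof}

We now apply this to the posterior of one class. The next lemma is where $k\ge3$ is needed.

\begin{lemma}\label{lem:post}
Let $k\ge3$, let the frequencies be distinct and at least $p$, and set $g(a)=\omega_a/\pi_a$. Let $L\ge2$ be even. Let $\mathcal G$ be generated by the adjacent comparisons among items $-L,\dots,L$ and the two classes $c_{-L},c_L$. Then
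\[
\E\big[\big(\E[g(c_0)\mid\mathcal G]\big)^2\big]\le C+2\|g\|_\infty^2e^{-pL/4}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to prove the bound for a larger $\sigma$-field $\mathcal H$. We construct one by marking places where the stream loses track of the class names.

\emph{Cuts.} Put $\alpha=p/2$. For each odd $i$ in $(-L,L)$, let
\[
S_i=\{1,\dots,k\}\setminus\{c_{i-1},c_{i+1}\}.
\]
This set is nonempty because $k\ge3$. Given the classes, mark each odd $i$ independently as a \emph{cut} with probability $u_i/\pi_{c_i}$, where
\[
u_i=\frac\alpha{|S_i|}\,\ind[c_i\in S_i].
\]
The joint probability of the classes and marks is a product of one factor per position. The factor is $\pi_{c_i}$ at an even position, $u_i$ at a cut, and $\pi_{c_i}-u_i$ at any other odd position.

Summing the factor of a cut over $c_i$ gives $\alpha$, whatever the neighboring classes are. The marks are therefore independent Bernoulli variables with mean $\alpha$. Both comparisons involving a cut have label $-1$.

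Let $\mathcal E$ be the event that there is a cut on each side of $0$. Its complement has probability at most $2(1-\alpha)^{L/2}\le2e^{-pL/4}$. On the complement, let $\mathcal H$ reveal everything. This contributes at most the second term in the claimed bound.

On $\mathcal E$, let $i^-<0<i^+$ be the nearest cuts. Let $\mathcal J$ be the set of positions strictly between them, and $n=|\mathcal J|$. Let $\mathcal H$ reveal the marks, the classes outside $[i^-,i^+]$, and the partition of $\mathcal J$ into classes, but not the names of the parts. Then $\mathcal G\subseteq\mathcal H$.

\emph{Posterior.} Add empty parts to obtain $k$ parts, and number them so that part $1$ contains position $0$. A permutation $\tau$ assigns the name $\tau(j)$ to part $j$. Every naming of the nonempty parts arises from the same number of permutations.

Summing over $c_{i^-}$ and $c_{i^+}$ gives the constant $\alpha^2$. The conditional weight of $\tau$ is therefore proportional to the product of the factors in $\mathcal J$. Set $x_a=\pi_a-\alpha\ge\alpha$, and note that $\omega_a(x)=\omega_a$. Each factor in $\mathcal J$ has the form $x_{c_i}+\beta_i$, with $\beta_i=\alpha$ for even $i$ and $\beta_i=\alpha-u_i\ge0$ for odd $i$. The numbers $\beta_i$ depend only on the partition, because both neighbors of an odd position in $\mathcal J$ also lie in $\mathcal J$.

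Separating the factor at position $0$, the weight of $\tau$ is $\pi_{\tau(1)}F(x_\tau)$. Here $F$ is a nonzero polynomial determined by $\mathcal H$, with nonnegative coefficients and degree less than $n$. Lemma~\ref{lem:poly} gives
\begin{align*}
\big|\E[g(c_0)\mid\mathcal H]\big|
&=\frac{\big|\sum_\tau\omega_{\tau(1)}F(x_\tau)\big|}{\sum_\tau\pi_{\tau(1)}F(x_\tau)}\\
&\le\frac ep\Big(\frac{2k^3n}p\Big)^{k-1}.
\end{align*}
The distances to the nearest cuts have geometric tails with parameter $\alpha$. Thus $\E[n^{2k-2}\ind_{\mathcal E}]\le C$, which completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We draw the environment at random, independently of the classes, and bound the average regret. Some fixed environment then attains the bound.

\subsection{From Regret to Testing}

Choose $\epsilon\in(0,1]$ and a function $\bar g$ on the classes with
\[
\sum_a\pi_a\bar g(a)=0,\qquad \max_a|\bar g(a)|=1 .
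\]
Each item is declared \emph{old}, \emph{new} or \emph{blank} in advance. Its feature vector is, respectively, $X_t\mathbf e_1/\sqrt2$, $X_t\mathbf e_2/\sqrt2$ or $\mathbf 0$, where $X_t\in\{-1,1\}$.

Call a test pair $(s,t)$ \emph{active} if $s$ is old and $t$ is new. Its loss at $\mathbf M(z)$ is
\begin{equation}\label{eq:gain}
1-\tfrac12y_{st}-\tfrac12z\,y_{st}X_sX_t .
\end{equation}
In our constructions, every other test pair has a blank item or two items on the same axis. Its loss does not depend on $z$.

The environment attaches signs $\xi$ and $\sigma$ to each active pair, and specifies
\begin{equation}\label{eq:signal}
\E[X_s\mid c_s]=\xi\bar g(c_s),\qquad
\E[X_t\mid c_t]=\sigma\epsilon\xi\bar g(c_t).
\end{equation}
The sign $\sigma$ is uniform and independent of $\xi$. The comparator uses $z=\sigma$.

\begin{lemma}\label{lem:test}
Fix an active pair $(s,t)$. Let $U$ consist of the learner's random seed, its observations before item $t$, the class $c_s$, and the sign $\xi$. Let $d$ be the total variation distance between the laws of $U$ given $\sigma=1$ and given $\sigma=-1$. The average regret on this pair is at least $\epsilon(p^2-d)$.
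\end{lemma}

\begin{proof}
The class $c_t$ is independent of $(U,\sigma)$. Since $y_{st}=2\cdot\ind[c_s=c_t]-1$ and $\bar g$ has mean zero,
\[
\tfrac12\E[y_{st}X_t\mid U,\sigma]=\sigma\epsilon\xi\,\pi_{c_s}\bar g(c_s).
\]
Call $\frac12z\,y_{st}X_sX_t$ the \emph{gain} in \eqref{eq:gain}. The expected gain of the comparator is
\[
\epsilon\,\E[\xi X_s\pi_{c_s}\bar g(c_s)]
=\epsilon\sum_a\pi_a^2\bar g(a)^2\ge\epsilon p^2 .
\]
The learner's choice $\hat z$ is a function of $U$. Its expected gain is $\epsilon\,\E[\sigma\psi(U)]$, where $\psi=\hat z\xi X_s\pi_{c_s}\bar g(c_s)$ lies in $[-1,1]$. This is at most $\epsilon d$.
\end{proof}

\subsection{The Construction at Lag $m$}

Let $L\ge1$ satisfy $3L\le m\le T/2$. A \emph{window} is an interval of $3L$ items. Its middle $L$ items are its \emph{core}, and the two outer thirds are its \emph{margins}. A \emph{twin} consists of a window and its translate by $m$.

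Divide positive time into periods of length $3m$. Use every period whose first $2m$ items lie in $[1,T]$. There are $\lfloor(T+m)/(3m)\rfloor\ge T/(5m)$ such periods. Place $\lfloor m/(3L)\rfloor\ge m/(6L)$ disjoint windows in the first third of each, and complete them to twins. This gives
\begin{equation}\label{eq:twins}
J\ge\frac T{30L}
\end{equation}
disjoint twins.

Fix $j\in\{1,L\}$. In each twin that we use, declare $j$ items in the core of the first window old, and their translates new. All other items are blank. The last third of each period is blank, so the only test pairs with two nonblank items are active. Give each active pair its own independent uniform sign $\xi$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\bar g=g/\|g\|_\infty$, with $g$ as in Lemma~\ref{lem:post}. It has mean zero because $\sum_a\omega_a=0$. Also $\|g\|_\infty^2\ge\Gamma/k$ and $\Gamma\ge k\ge3$. Set
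\[
L=2\lceil(2/p)\ln\Gamma\rceil .
\]
Then $3L\le C\ln\Gamma$, so the construction applies.

Let $K=\min\{1+P,J\}$ and $n=\lfloor J/K\rfloor\ge J/(2K)$. Use $K$ consecutive groups of $n$ twins. All active pairs in a group share one sign $\sigma$, and different groups have independent signs. The comparator switches at most $K-1$ times, so $\gamma_{\mathbf w}\le P$.

\emph{One window.} Let $\mathcal Z$ consist of the adjacent comparisons in a window and the classes of its two end items. For any item $s$ of the core,
\begin{equation}\label{eq:kappa}
\E\big[\big(\E[\bar g(c_s)\mid\mathcal Z]\big)^2\big]\le\kappa:=C/\Gamma .
\end{equation}
To see this, also reveal all classes at distance at least $L$ from $s$. By Jensen's inequality this can only increase the left side. The classes at distance greater than $L$ are independent of the items in $[s-L,s+L]$, so they can be dropped. Lemma~\ref{lem:post} then gives the bound $Ck/\Gamma+2e^{-pL/4}$, and $e^{-pL/4}\le1/\Gamma$.

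\emph{One twin.} Suppose that we observe the features of a twin and the information $\mathcal Z$ for both windows. Write $\mathcal Z'$ for the latter. Averaging \eqref{eq:signal} over $\xi$, the signs of an active pair have conditional probabilities
\[
\tfrac14\big(1+\sigma\epsilon X_sX_{s+m}h_s\big),\qquad
h_s=\bar g(c_s)\bar g(c_{s+m}),
\]
given the classes. Different active pairs are conditionally independent.

Take the law with $\epsilon=0$ as a reference. Under it, the signs $X$ are independent and uniform, and independent of the classes. The likelihood ratio of the observation is
\[
\sum_S(\sigma\epsilon)^{|S|}\,\E\Big[\prod_{s\in S}h_s\,\Big|\,\mathcal Z'\Big]\prod_{s\in S}X_sX_{s+m},
\]
where $S$ ranges over the subsets of the $j$ old items. The terms are orthogonal under the reference law.

The two windows are independent, so \eqref{eq:kappa} gives $\E[(\E[h_s\mid\mathcal Z'])^2]\le\kappa^2$. For $|S|\ge2$ we use $|h_s|\le1$. If $j\epsilon^2\le1$, then
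\[
\sum_{|S|\ge2}\epsilon^{2|S|}\le\binom j2\epsilon^4(1+\epsilon^2)^{j-2}\le2j(j-1)\epsilon^4 .
\]
The likelihood ratio thus has second moment at most
\begin{equation}\label{eq:onetwin}
1+j\epsilon^2\kappa^2+2j(j-1)\epsilon^4 .
\end{equation}

\emph{The whole stream.} Fix an active pair $(s,t)$ and condition on the signs $\sigma$ of the other groups. The variable $U$ of Lemma~\ref{lem:test} is a function of the following data:
\begin{itemize}
\item the learner's seed and all classes outside the used twins;
\item the observation just described, for every other used twin;
\item for the twin containing $(s,t)$, all its classes, the sign $\xi$ of $(s,t)$, and all its features except $\mathbf x_t$.
\end{itemize}
Comparisons across window boundaries are determined by these data, since the end classes are revealed.

The contributions of different twins are independent. Only the twins in the current group depend on its sign $\sigma$. Take as reference the law with $\epsilon=0$ in this group. The twin containing $(s,t)$ has a likelihood ratio with second moment at most $(1+\epsilon^2)^{j-1}$. Each other twin of the group obeys \eqref{eq:onetwin}. For either value of $\sigma$, the overall second moment is therefore at most $e^\Xi$, where
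\[
\Xi=n\big(j\epsilon^2\kappa^2+2j(j-1)\epsilon^4\big)+(j-1)\epsilon^2 .
\]
By Cauchy--Schwarz, each of the two laws is within total variation distance $\frac12\sqrt{e^\Xi-1}$ of the reference. Hence $d\le\sqrt{e^\Xi-1}$.

If $\Xi$ is below a sufficiently small constant depending on $p$, then $d\le p^2/2$. Summing Lemma~\ref{lem:test} over the $Knj$ active pairs gives average regret at least
\begin{equation}\label{eq:total}
\tfrac12p^2Knj\epsilon .
\end{equation}
It remains to choose $j$ and $\epsilon$. Below, $\eta>0$ is a sufficiently small constant depending on $k$ and $p$.

For \eqref{eq:low1}, take $j=1$ and $\epsilon=\eta\min\{1,\Gamma/\sqrt n\}$. Then $\Xi\le C\eta^2$. The quantity \eqref{eq:total} is at least
\[
C^{-1}\min\big\{J,\Gamma\sqrt{JK}\big\}
=C^{-1}\min\big\{J,\Gamma\sqrt{J(1+P)}\big\},
\]
because both minima equal $J$ when $K=J$. Now use \eqref{eq:twins} and $L\le C\ln\Gamma$.

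For \eqref{eq:low2}, the assumption on $T$ and \eqref{eq:twins} give $J\ge(1+P)\Gamma^4/C$. Hence $K\ge(1+P)/C$ and $n\ge\Gamma^4/C$. Take $j=L$ and $\epsilon=\eta\Gamma/\sqrt{nL}$. Then $j\epsilon^2=\eta^2\Gamma^2/n\le1$, and
\[
\Xi\le\eta^2\Gamma^2\kappa^2+\frac{2\eta^4\Gamma^4}n+\frac{\eta^2\Gamma^2}n\le C\eta^2 .
\]
The quantity \eqref{eq:total} is at least $C^{-1}\Gamma\sqrt{KJL}$, which is at least $C^{-1}\Gamma\sqrt{(1+P)T}$ after enlarging $C$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tie}(a) and (b)}

Assume $\pi_1=\pi_2$. Take $\bar g(a)=\ind[a=1]-\ind[a=2]$ and $\epsilon=1$, with one sign $\sigma$ for the whole stream. The comparator is then constant. Call an item a \emph{separator} if its class is neither $1$ nor $2$. Since $k\ge3$, each item is a separator with probability at least $p$.

For (a), use all the twins, with $j=L=\lceil p^{-1}\ln(4T/p^2)\rceil$. Consider the event that both margins of the second window of every twin contain a separator. It fails with probability at most $2Te^{-pL}\le p^2/2$.

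On this event, make the following change in each second window. Exchange classes $1$ and $2$ at all positions between the first separator of the left margin and the first separator of the right margin. This is a probability-preserving involution of the event. It leaves every adjacent comparison and every old class unchanged, and it negates $\bar g(c_t)$ at every new item.

By \eqref{eq:signal}, the change has the same effect on the feature distributions as negating $\sigma$. On the event, the joint law of the features, comparisons, old classes and signs $\xi$ is therefore the same for both values of $\sigma$. Thus $d\le p^2/2$ for every active pair. By Lemma~\ref{lem:test} and \eqref{eq:twins}, the average regret is at least $JLp^2/2\ge p^2T/60$.

For (b), declare the first $\lfloor T/3\rfloor$ items of $[1,T]$ old, the last $\lfloor T/3\rfloor$ new, and all other items blank. Set $\xi=1$ throughout. The middle block contains a separator except with probability at most $e^{-pT/3}$, which is at most $p^2/2$ for $T\ge C$.

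Exchange classes $1$ and $2$ at all positions after the first separator of the middle block. The same argument gives $d\le p^2/2$. There are $\lfloor T/3\rfloor^2$ active pairs, and each contributes at least $p^2/2$ to the average regret. \hfill$\square$

\end{document}
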